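\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Poincar\'e Inequality Approach to a Class of Markovian
Quadratic BSDE Systems and the Associated FBSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang, Lyons and Qian (2010) constructed weak solutions of BSDE systems
with driver $h(t,y,z)+zf(t,y,z)$ and terminal value $\phi(W_T)$, where $h$
and $f$ are continuous and Lipschitz in $(y,z)$, and $\phi$ is bounded and
Lipschitz. Their proof and its successors rest on regularity theory for
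parabolic systems. We give a short, self-contained proof that uses only
It\^o calculus and the contraction principle. The key is the Gaussian
Poincar\'e inequality $\Var Y_s\le sE|Z_s|^2$, which turns the basic energy
estimate into a linear differential inequality in one variable and leads to
a uniform bound on $Z$. The solution is strong, and it is the only one with
bounded $Y$. Under the same assumptions we also recover the unique
solvability of the associated FBSDE in the square integrable class.
\end{abstract}

\section{Introduction}

Backward stochastic differential equations (BSDEs) with Lipschitz drivers
are well posed in every dimension, by the theorem of Pardoux and Peng
\cite{PP}. Kobylanski \cite{Kob} showed that scalar equations with bounded
terminal data remain solvable when the driver grows quadratically in $z$.
An example of Frei and dos Reis \cite{FdR} shows that this fails for
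systems, so the quadratic term needs some structure.

Liang, Lyons and Qian \cite{LLQ} studied the system
\begin{equation}\label{BSDE}
\left\{
\begin{array}{l}
dY_t=-h(t,Y_t,Z_t)\,dt-Z_tf(t,Y_t,Z_t)\,dt+Z_t\,dW_t,\\[0.15cm]
Y_T=\phi(W_T).
\end{array}\right.
\end{equation}
Here $W$ is a Brownian motion in $\R^d$ with $W_0=x$, and $(Y,Z)$ takes
values in $\R^n\times\R^{n\times d}$. We write $|\cdot|$ for the Euclidean
norm of a vector or a matrix, and ${}^*$ for the transpose. We work under
their hypothesis.

\begin{condition}\label{cond}
The functions $h:[0,T]\times\R^n\times\R^{n\times d}\to\R^n$ and
$f:[0,T]\times\R^n\times\R^{n\times d}\to\R^d$ are continuous, and
\[
|h(t,y,z)-h(t,y',z')|\vee|f(t,y,z)-f(t,y',z')|\le C_1(|y-y'|+|z-z'|).
\]
The function $\phi:\R^d\to\R^n$ has Lipschitz constant $C_2$, and
$|\phi|\le M$.
\end{condition}

Since $h(\cdot,0,0)$ and $f(\cdot,0,0)$ are bounded, there is
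$\lambda\ge1$ with
\begin{equation}\label{growth}
|h(t,y,z)|^2+|f(t,y,z)|^2\le\lambda(1+|y|^2+|z|^2).
\end{equation}

All filtrations below satisfy the usual conditions. A Brownian motion is
always adapted to the given filtration $\{\F_t\}$, with its increments
after time $t$ independent of $\F_t$.

\begin{definition}\label{def}
A \emph{weak solution} of (\ref{BSDE}) consists of a filtered probability
space, a Brownian motion $W$ on it with $W_0=x$, a continuous adapted
process $Y$, and a predictable process $Z$ with $\int_0^T|Z_t|^2dt<\infty$
a.s., such that (\ref{BSDE}) holds. It is \emph{strong} if $(Y,Z)$ is
adapted to the augmented filtration of $W$.
\end{definition}

Such a $Y$ is a special semimartingale whose martingale part has density
$Z$, as the definition in \cite{LLQ} requires. The main theorem of
\cite{LLQ} says that a weak solution exists under Condition \ref{cond}. It
is obtained there by a change of measure from the forward backward system
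(FBSDE)
\begin{equation}\label{FBSDE}
\left\{
\begin{array}{ll}
dX_t=f(t,Y_t,Z_t)\,dt+dB_t,& X_0=x,\\[0.15cm]
dY_t=-h(t,Y_t,Z_t)\,dt+Z_t\,dB_t,& Y_T=\phi(X_T),
\end{array}\right.
\end{equation}
where $B$ is a standard Brownian motion. This system is rewritten as a
functional differential equation and solved on short intervals. To join
the intervals one needs a uniform gradient bound for the function $u$ with
$Y_t=u(t,X_t)$. That bound is the difficult point, and it is quoted from
Delarue \cite{Del03}, whose proof involves Krylov--Safonov estimates.

Several other routes have appeared since. Cheridito and Nam
\cite[Proposition 2.3]{CN} deduced from Delarue's FBSDE theorem
\cite{Del02} that (\ref{BSDE}) has a strong solution, unique among those
with $Y$ and $Z$ bounded. Xing and \v{Z}itkovi\'c \cite{XZ} solved a much
larger class of Markovian systems. They combined Lyapunov functions with
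the hole-filling method of Widman \cite{Wid}, Struwe \cite{Str81} and
Bensoussan and Frehse \cite{BF} to get local H\"older estimates, and
concluded by compactness. Those estimates were upgraded to gradient bounds
by Harter and Richou \cite{HR} through $BMO$ martingales, and by Jackson
\cite{Jac1} through parabolic $L^p$ theory. The simplest earlier argument
that we know is Jackson's later one \cite{Jac2}. It proves a H\"older
estimate from Krylov--Safonov and $BMO$ theory, deduces that $Z$ is
sliceable, and then bounds the gradient by means of results on linear BSDE
systems with $BMO$ coefficients.

Our proof needs none of these tools. It has two ingredients. The first is
It\^o's formula for $\exp(a|Y-c|^2)$, where $c$ is a constant vector. For a
solution of the form $Y_s=u(s,W_s)$, $Z_s=\nabla u(s,W_s)$, the choice
$c=0$ bounds $Y$, and the choice $c=EY_s$ gives
\[
I(s):=s+E\int_0^s|Z_r|^2dr\le A\,(s+\Var Y_s)
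\]
for a constant $A$. Here $\Var\xi=E|\xi-E\xi|^2$. The second ingredient is
the Gaussian Poincar\'e inequality $\Var Y_s\le sE|Z_s|^2$. Together they
say that
\begin{equation}\label{idea}
I(s)\le A\,s\,I'(s),
\end{equation}
so $I(s)$ decays like a power of $s$ as $s\downarrow0$. Any positive power,
inserted in Duhamel's formula, is enough to bound $\nabla u$.

The proof thus has three steps: solve a truncated equation, prove the
exponential estimate, and derive a gradient bound that does not depend on
the truncation. To state the result, let $\U$ be the space of bounded
continuous functions $u:[0,T]\times\R^d\to\R^n$ whose spatial gradient
$\nabla u$ exists and is bounded and continuous on $[0,T)\times\R^d$. By
convention $\nabla u(T,\cdot)=0$.

\begin{theorem}\label{main}
Under Condition \ref{cond} there is $u\in\U$ with the following property.
On every filtered probability space with a Brownian motion $W$ started at
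any $x\in\R^d$, the bounded processes
\[
Y_t=u(t,W_t),\qquad Z_t=\nabla u(t,W_t)
\]
solve (\ref{BSDE}). In particular (\ref{BSDE}) has a strong solution, and
hence a weak solution.
\end{theorem}

\begin{remark}
The conclusion is known from \cite{CN}; our contribution is the proof, and
its parts have precedents. Exponential test functions are classical for
quadratic gradient terms \cite{LSU}, and ours plays the role of a Lyapunov
function of \cite{XZ}. Getting decay from an energy inequality and a
Poincar\'e inequality is the idea of hole-filling \cite{Wid,Str81,XZ}.
Monotone energies weighted by the heat kernel appear in Struwe
\cite{Str88}. Removing a truncation by a bound on $Z$ is the scheme of
Briand and Elie \cite{BE} and of \cite{HR}. What we have not seen elsewhere
is the use of the law of $W_s$ on the whole space to reduce the regularity
problem for such systems to (\ref{idea}), with no spatial cutoff and no
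iteration over scales. The papers \cite{Del03,XZ,Jac2} also allow variable
diffusion coefficients, which we do not treat.
\end{remark}

Section 2 contains the entire proof of Theorem \ref{main}. The other two
sections draw consequences: uniqueness among solutions with bounded $Y$ in
Section 3, and the solvability of (\ref{FBSDE}) and of the functional
differential equation of \cite{LLQ} in Section 4.

\section{Strong solutions and existence}

\subsection{Heat semigroup approach to truncated drivers}

Everything in this subsection is standard. Let
$P_s\psi(x)=E\psi(x+B_s)$ be the heat semigroup. For bounded continuous
$\psi$ and $s>0$ we have $\nabla P_s\psi(x)=s^{-1}E[\psi(x+B_s)B_s^*]$, so
\begin{equation}\label{smooth}
\|\nabla P_s\psi\|_\infty\le\sqrt{d/s}\;\|\psi\|_\infty .
\end{equation}
Let $W$ be a Brownian motion on $[t,T]$ with $W_t=x$. It\^o's formula for
the bounded martingale $v\mapsto P_{r-v}\psi(W_v)$ gives
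\begin{equation}\label{rep}
\psi(W_r)=P_{r-q}\psi(W_q)+\int_q^r\nabla P_{r-v}\psi(W_v)\,dW_v,
\qquad t\le q\le r\le T.
\end{equation}
If $\psi$ also has a bounded continuous gradient, the integrand equals
$E[\nabla\psi(W_r)|\F_v]$. Taking $q=t$ and $r=t+s$, we get the Gaussian
Poincar\'e inequality from It\^o's isometry and Jensen's inequality:
\begin{equation}\label{poincare}
\Var\psi(W_{t+s})\le s\,E|\nabla\psi(W_{t+s})|^2 .
\end{equation}

\begin{lemma}\label{lip}
Let $\phi$ be bounded and Lipschitz. Let $g(t,y,z)$ be bounded, continuous,
and Lipschitz in $(y,z)$ uniformly in $t$. Then there is $u\in\U$ such that
\begin{equation}\label{duhamel}
u(t,\cdot)=P_{T-t}\phi+\int_t^TP_{r-t}G_r\,dr,\qquad
G_r:=g\bigl(r,u(r,\cdot),\nabla u(r,\cdot)\bigr).
\end{equation}
For any Brownian motion $W$ on $[t,T]$ with $W_t=x$, the processes
$Y_r=u(r,W_r)$ and $Z_r=\nabla u(r,W_r)$ satisfy
\begin{equation}\label{gBSDE}
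dY_r=-g(r,Y_r,Z_r)\,dr+Z_r\,dW_r,\qquad Y_T=\phi(W_T).
\end{equation}
\end{lemma}

\begin{proof}
The space $\U$ is complete for the norm
\[
\sup_{t<T}e^{-\beta(T-t)}
\bigl(\|u(t,\cdot)\|_\infty+\|\nabla u(t,\cdot)\|_\infty\bigr).
\]
The right side of (\ref{duhamel}) maps $\U$ into itself. For the first term
this holds because $P_s$ does not increase Lipschitz constants, and for the
second by (\ref{smooth}) and dominated convergence. By (\ref{smooth}) again,
this map has Lipschitz constant at most
$\mathrm{Lip}(g)\int_0^\infty e^{-\beta s}(1+\sqrt{d/s})\,ds$. For large
$\beta$ it is a contraction, and we let $u$ be its fixed point.

Now integrate (\ref{rep}) with $\psi=G_r$ over $r\in(q,T)$, and add
(\ref{rep}) with $\psi=\phi$ and $r=T$. The stochastic integrals are
bounded uniformly in $r$, hence bounded in $L^2$, so the stochastic Fubini
theorem applies. The result is
\[
\phi(W_T)+\int_q^TG_r(W_r)\,dr=u(q,W_q)+\int_q^T\nabla u(v,W_v)\,dW_v ,
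\]
which is (\ref{gBSDE}).
\end{proof}

\subsection{Exponential estimate of the energy}

The form $zf$ of the quadratic term matters only in the next lemma. The
It\^o correction of $\exp(a|Y|^2)$ contains $|Z^*Y|^2$, which is what is
needed to absorb $Y\cdot Zf$.

\begin{lemma}\label{energy}
Let $\lambda\ge1$, $\rho\ge0$ and $\mu=\lambda e^{3\lambda T}$. Suppose
that $Y$ is a bounded It\^o process on $[t,t+s]\subset[0,T]$ with
\[
dY_r=-(H_r+Z_rF_r)\,dr+Z_r\,dW_r,\qquad
|H|^2+|F|^2\le\lambda(\rho+|Y|^2+|Z|^2).
\]
Then
\begin{equation}\label{energyineq}
E|Y_t|^2+\frac12E\int_t^{t+s}|Z_r|^2dr
\le E\exp\bigl\{\mu(|Y_{t+s}|^2+\rho s)\bigr\}-1 .
\end{equation}
\end{lemma}

\begin{proof}
Put $a_r=\lambda e^{3\lambda r}\in[\lambda,\mu]$,
$U_r=|Y_r|^2+\rho(r-t)$ and $\Gamma=e^{aU}$. By It\^o's formula, $\Gamma$
has drift
\[
a\Gamma\,\bigl[\,3\lambda U+\rho+|Z|^2+2a|Z^*Y|^2
-2Y\cdot H-2(Z^*Y)\cdot F\,\bigr].
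\]
Young's inequality and the bound on $H$ and $F$ give
\[
2Y\cdot H+2(Z^*Y)\cdot F
\le2\lambda|Y|^2+2\lambda|Z^*Y|^2+\tfrac12(\rho+|Y|^2+|Z|^2).
\]
Since $a\Gamma\ge1$, the drift is at least $\frac12|Z|^2$. As $\Gamma$ is
bounded, localization yields
$E\Gamma_t+\frac12E\int_t^{t+s}|Z_r|^2dr\le E\Gamma_{t+s}$. It remains to
note that $\Gamma_t\ge1+|Y_t|^2$ and $a_{t+s}\le\mu$.
\end{proof}

\subsection{Uniform bound of the gradient}

\begin{lemma}\label{gradient}
Let $\phi$, $g$ and $u$ be as in Lemma \ref{lip}, with $|\phi|\le M$ and
$\mathrm{Lip}(\phi)\le C_2$. Suppose that $g=h+zf$, where $h$ and $f$ are
continuous and satisfy (\ref{growth}). Then $|u|\le R$ and
$|\nabla u|\le R$, with $R$ depending only on $\lambda,M,C_2,d$ and $T$.
\end{lemma}

\begin{proof}
The constants $K,A,C,C_3$ below depend only on these five quantities. Fix
$t<T$ and $x\in\R^d$, put $\ell=T-t$, and let $W,Y,Z$ be as in Lemma
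\ref{lip}. Lemma \ref{energy} with $\rho=1$ and $s=\ell$ gives
\[
|u(t,x)|^2\le K^2:=e^{\mu(M^2+T)} .
\]
As $(t,x)$ is arbitrary and $u$ is continuous, $|u|\le K$ everywhere.

\emph{Decay of the energy.} Let
\[
I(s)=s+\int_t^{t+s}E|Z_r|^2dr,\qquad 0\le s\le\ell .
\]
This function is continuous on $[0,\ell]$ and $C^1$ on $(0,\ell)$. For fixed
$s$, apply Lemma \ref{energy} to the process $Y-EY_{t+s}$, with
$\rho=1+K^2$. The exponent in (\ref{energyineq}) is at most
$m=\mu(4K^2+\rho T)$, and $e^\xi-1\le e^m\xi$ for $0\le\xi\le m$. Hence,
with $A=1+2\mu\rho e^m$,
\begin{equation}\label{cacc}
I(s)\le A\,(s+\Var Y_{t+s}),\qquad 0<s\le\ell .
\end{equation}
For $s<\ell$, the Poincar\'e inequality (\ref{poincare}) with
$\psi=u(t+s,\cdot)$ turns this into
\[
I(s)\le A\,s\,(1+E|Z_{t+s}|^2)=A\,s\,I'(s).
\]
So $s^{-\alpha}I(s)$ is nondecreasing on $(0,\ell]$, where
$\alpha=1/A\in(0,1)$. At $s=\ell$ we have
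$\Var Y_T\le E|\phi(W_T)-\phi(x)|^2\le C_2^2\,d\,\ell$, and (\ref{cacc})
gives $I(\ell)\le C\ell$. Therefore
$I(\varepsilon^2\ell)\le C\varepsilon^{2\alpha}\ell$ for every
$\varepsilon\in(0,1]$. By the mean value theorem,
\begin{equation}\label{goodtime}
E|Z_{t+s}|^2\le C\varepsilon^{2\alpha-2}
\quad\text{for some }s\in(0,\varepsilon^2\ell).
\end{equation}

\emph{From the energy to the gradient.} Let $L=1+\sup|\nabla u|$, which is
finite because $u\in\U$. By (\ref{growth}) and $|u|\le K$ we have
$\|G_r\|_\infty\le CL^2$. Take $s$ from (\ref{goodtime}). By
(\ref{duhamel}) and the semigroup property,
\[
u(t,\cdot)=P_su(t+s,\cdot)+\int_0^sP_rG_{t+r}\,dr .
\]
Differentiating at $x$ and using (\ref{smooth}), we find
\[
|\nabla u(t,x)|\le E|Z_{t+s}|+C\sqrt{s}\,L^2
\le C\varepsilon^{\alpha-1}+C\varepsilon L^2 .
\]
Take the supremum over $(t,x)$. Since $\varepsilon^{\alpha-1}\ge1$, there
is $C_3\ge1$ such that
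\[
L\le C_3\bigl(\varepsilon^{\alpha-1}+\varepsilon L^2\bigr)
\qquad\text{for all }\varepsilon\in(0,1].
\]
The choice $\varepsilon=1/(2C_3L)$ gives
$L\le C_3(2C_3L)^{1-\alpha}+L/2$, that is,
$L^\alpha\le(2C_3)^{2-\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\lambda$ from (\ref{growth}) and then $R$ from Lemma \ref{gradient}.
Let $\chi(y,z)$ be a compactly supported Lipschitz function with values in
$[0,1]$, equal to $1$ when $|y|\le R$ and $|z|\le R$. The driver
$g=\chi h+z(\chi f)$ satisfies the hypotheses of Lemma \ref{lip}, which
provides $u\in\U$. The functions $\chi h$ and $\chi f$ satisfy
(\ref{growth}) with the same $\lambda$, so $\chi(u,\nabla u)\equiv1$ by
Lemma \ref{gradient}. Thus (\ref{gBSDE}) with $t=0$ is (\ref{BSDE}).
\end{proof}

\section{Uniqueness of bounded solutions}

In \cite{LLQ}, uniqueness for (\ref{BSDE}) is discussed for $n=1$ under
further structural assumptions. For solutions with bounded $Y$, Lemma
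\ref{energy} gives uniqueness in every dimension.

\begin{theorem}\label{unique}
Under Condition \ref{cond}, every weak solution $(Y',Z',W)$ of (\ref{BSDE})
with bounded $Y'$ satisfies, almost surely, $Y'_t=u(t,W_t)$ for all $t$ and
$Z'_t=\nabla u(t,W_t)$ for a.e.\ $t$, with $u$ as in Theorem \ref{main}.
\end{theorem}

\begin{proof}
Let $(Y,Z)$ be the solution of Theorem \ref{main} driven by the same $W$.
Write $\delta Y=Y'-Y$, $\delta Z=Z'-Z$,
$\delta f=f(\cdot,Y',Z')-f(\cdot,Y,Z)$, and likewise $\delta h$. Then
$\delta Y_T=0$ and $d\,\delta Y=-(H+\delta Z\,F)\,dt+\delta Z\,dW$, where
\[
H=\delta h+Z\,\delta f+\delta Z\,f(\cdot,Y,Z),\qquad F=\delta f .
\]
Since $Z$ and $f(\cdot,Y,Z)$ are bounded,
$|H|^2+|F|^2\le\lambda'(|\delta Y|^2+|\delta Z|^2)$ for some
$\lambda'\ge1$. Apply Lemma \ref{energy} to $\delta Y$ on each interval
$[t,T]$, with $\rho=0$. The right side of (\ref{energyineq}) is zero, so
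$\delta Y$ and $\delta Z$ vanish.
\end{proof}

\section{FBSDEs and functional differential equations}

We now reverse the order of \cite{LLQ} and pass from the BSDE to the FBSDE,
in the manner of the four step scheme of Ma, Protter and Yong \cite{MPY};
see also \cite[Proposition 1.3]{Jac1}. Besides Girsanov's theorem, this
section uses the Yamada--Watanabe theorem \cite{YW}: if weak existence and
pathwise uniqueness hold for a stochastic differential equation, then it
has a unique solution for any given Brownian motion, and this solution is
strong.

Let $\mathcal{C}$ denote the continuous adapted processes whose supremum
over $[0,T]$ is square integrable, and $H^2$ the predictable processes with
$E\int_0^T|Z_t|^2dt<\infty$. The functional differential equation of
\cite{LLQ} asks for $(V,X)\in\mathcal{C}$ such that
\begin{equation}\label{FDE}
V_t=\int_0^th(r,Y_r,Z_r)\,dr,\qquad X_t=x+\int_0^tf(r,Y_r,Z_r)\,dr+B_t,
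\end{equation}
where $Y$ and $Z\in H^2$ are determined from $(V,X)$ by
\begin{equation}\label{YZ}
Y_t+V_t=E[\phi(X_T)+V_T\,|\,\F_t]=Y_0+V_0+\int_0^tZ_r\,dB_r .
\end{equation}
The definition of $Z$ presupposes that $B$ has the martingale
representation property. The second assertion below is Theorem 1 of
\cite{LLQ}.

\begin{theorem}\label{fb}
Assume Condition \ref{cond}. On any filtered probability space with a
standard Brownian motion $B$, the system (\ref{FBSDE}) has exactly one
solution with $(X,Y)\in\mathcal{C}$ and $Z\in H^2$. If $B$ has the
martingale representation property, then (\ref{FDE}) has exactly one
solution in $\mathcal{C}$.
\end{theorem}

\begin{proof}
Let $u$ be as in Theorem \ref{main}. Consider any process
$X=x+\int_0^\cdot b_r\,dr+B$ with $b$ predictable and
$\int_0^T|b_r|^2dr<\infty$ a.s. Then $\bar Y_t=u(t,X_t)$ and
$\bar Z_t=\nabla u(t,X_t)$ satisfy
\begin{equation}\label{chain}
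d\bar Y_t=-h(t,\bar Y_t,\bar Z_t)\,dt
+\bar Z_t\bigl(b_t-f(t,\bar Y_t,\bar Z_t)\bigr)dt+\bar Z_t\,dB_t .
\end{equation}
Indeed, if $\int_0^T|b_r|^2dr$ is bounded, then $X$ is a Brownian motion
under an equivalent measure, and (\ref{chain}) is Theorem \ref{main} with
$W=X$. In general, replace $b$ by $0$ once $\int_0^\cdot|b_r|^2dr$ reaches
$k$, and let $k\to\infty$.

By (\ref{chain}), each solution of the forward equation
\begin{equation}\label{SDE}
dX_t=f\bigl(t,u(t,X_t),\nabla u(t,X_t)\bigr)dt+dB_t,\qquad X_0=x,
\end{equation}
gives a solution $(X,\bar Y,\bar Z)$ of (\ref{FBSDE}) in the stated class.
Conversely, let $(X,Y,Z)$ be a solution in that class, and take
$b=f(\cdot,Y,Z)$ in (\ref{chain}). The difference $Y-\bar Y$ vanishes at
$T$. Because $\bar Z$ is bounded, its drift is at most
$C(|Y-\bar Y|+|Z-\bar Z|)$ in norm. It\^o's formula and Young's inequality
give
\[
E|Y_t-\bar Y_t|^2+\frac12E\int_t^T|Z_r-\bar Z_r|^2dr
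\le C\int_t^TE|Y_r-\bar Y_r|^2dr .
\]
By Gronwall's lemma $(Y,Z)=(\bar Y,\bar Z)$, so $X$ solves (\ref{SDE}).

It is therefore enough to solve (\ref{SDE}) uniquely. Its drift is bounded,
so Girsanov's theorem gives a weak solution. For pathwise uniqueness, take
two solutions with the same $B$ that agree up to time $t$. Let $\delta$
denote differences between the corresponding solutions of (\ref{FBSDE}),
and for $s\le T-t$ put
\[
D=E\int_t^{t+s}(|\delta Y_r|^2+|\delta Z_r|^2)\,dr<\infty .
\]
Since $u$ is Lipschitz in space, the forward equation gives
$E|\delta Y_r|^2\le CE|\delta X_r|^2\le CsD$ for $r\in[t,t+s]$. The
backward equation then gives
\[
E\int_t^{t+s}|\delta Z_r|^2dr
=E\Bigl|\delta Y_{t+s}+\int_t^{t+s}\delta h_r\,dr\Bigr|^2\le CsD .
\]
Thus $D\le CsD$, with $C$ independent of $t$ and $s$. If $s<1/C$, then
$D=0$ and the two solutions agree up to time $t+s$. Finitely many steps
cover $[0,T]$, and the Yamada--Watanabe theorem completes the proof of the
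first assertion.

Finally, if $(V,X)\in\mathcal{C}$ solves (\ref{FDE}), then $(X,Y,Z)$
defined by (\ref{YZ}) solves (\ref{FBSDE}), and $Y\in\mathcal{C}$ by Doob's
inequality. In the other direction, the solution of (\ref{FBSDE}) satisfies
(\ref{FDE}) and (\ref{YZ}) with $V=\int_0^\cdot h(r,Y_r,Z_r)\,dr$. These
two maps are inverse to each other, which proves the second assertion.
\end{proof}

\end{document}
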